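# The Price of a BWLer-Hat: A Precision-Conditioning Tradeoff for Every Fixed Tangent Kernel in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barycentric Weight Layer (BWLer) samples a neural network on a Chebyshev grid of degree $N$ and applies the physics loss to the interpolating polynomial. Raising $N$ improves precision but can worsen conditioning. We ask how much of this tradeoff can be removed by choosing the network well. We consider *fixed networks*: networks trained in the kernel regime whose tangent kernel is continuous and independent of $N$.

In $n\ge2$ variables, under nodal collocation and mild conditions on the linear PDE and its boundary penalty, every fixed network has Hessian condition number at least $cN^{(n-1)/2}$ for infinitely many $N$. For $H^2$-regular elliptic Dirichlet problems on the cube with the uniform $L^2$ loss, we find the best possible growth exponent in every dimension:
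$$\gamma_n=\max\{(n-1)/2,\ 2n-8\}.$$
An explicit multilevel kernel attains it up to logarithms. The Green's kernel, which is ideal without the layer, has twice the optimal exponent for $n=2,3$. In the same setting with $n\ge2$, the optimal worst-case cost of reaching error $\varepsilon$ on analytic solutions is $(\log(1/\varepsilon))^{1+\gamma_n+o(1)}$ gradient steps. The lower bound on steps holds along a sequence of $\varepsilon$, for stable constant step sizes and dyadic degrees up to a small power of $1/\varepsilon$.

## 1 Introduction

Physics-informed neural networks (PINNs) [2] solve a partial differential equation (PDE) by minimizing its squared residual, and they rarely approach machine precision. Liu et al. [1] narrow this gap with BWLer, which represents the solution by its values on a Chebyshev grid. These values are either free parameters (*explicit BWLer*) or outputs of a network (a *hatted* network).

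For the explicit model, [1] gives an error bound with competing terms. Approximation error falls geometrically in the degree $N$, while the convergence rate of gradient descent deteriorates polynomially. Hatted networks are studied there only experimentally.

There is reason to hope that a hatted network avoids the tradeoff. A differential operator amplifies high frequencies, and a network's tangent kernel damps them. Without a hat, the two effects cancel when the kernel is the Green's function of the squared operator [4]. This raises two questions: *(i) can one network stay well conditioned under hats of every degree, and (ii) if not, how slowly can its condition number grow?*

We answer both for fixed networks, meaning kernel-regime training with a continuous kernel that does not depend on $N$.

- **The tradeoff holds for every fixed network.** With $n\ge2$ variables and nodal collocation, the condition number tends to infinity along dyadic $N$ and exceeds $cN^{(n-1)/2}$ infinitely often (Theorem 3.1). The linear PDE may have any order and type. We need bounded coefficients, one noncharacteristic face center, and a standard boundary penalty.

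- **The optimal exponent is $\gamma_n=\max\{(n-1)/2,2n-8\}$.** This holds for $H^2$-regular second-order Dirichlet problems on the cube with the uniform loss (Theorem 4.1). In three dimensions, explicit BWLer has exponent at least $7$, a suitably symmetrized ReLU network has exponent $2$, and the optimum is $1$.

- **The exponent determines the cost of precision.** In the same Dirichlet setting with $n\ge2$, dyadic degrees and stable constant steps, the optimal exponent of $\log(1/\varepsilon)$ in the step count is $1+\gamma_n$ (Theorem 5.1). Oversized hats, up to degree $\varepsilon^{-1/(4n+16)}$, do not improve it.

## 2 Background

This section fixes the model and the losses. Appendix A discusses earlier work.

### 2.1 Hatted networks in the kernel regime

Let $Q=[-1,1]^n$, where $n$ counts time as well as space. Put $\theta_j=j\pi/N$ and $z_j=\cos\theta_j$, and let $X_N=\{z_0,\dots,z_N\}^n$. Write $\mathbb P_N$ for the polynomials of degree at most $N$ in each variable. The hat is the interpolation operator $I_N$ on $X_N$.

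Unless stated otherwise, degrees are powers of two. Thus $N\le M$ implies $X_N\subset X_M$.

In the kernel regime [3], a network is replaced by its linearization. Training is then gradient descent in the reproducing kernel Hilbert space (RKHS) of its tangent kernel.

**Definition 2.1.** A *fixed network* is a continuous positive semidefinite kernel $K$ on $Q\times Q$ that does not depend on $N$. Its RKHS is $\mathcal H$, and its hatted model is $v\mapsto I_Nv$ for $v\in\mathcal H$.

This allows any depth, activation, input embedding and initialization with a continuous limiting kernel. The kernel may even be designed for the PDE. Functions in $\mathcal H$ are continuous and satisfy $\|v\|_\infty\le C\|v\|_{\mathcal H}$.

A linear least-squares loss has a quadratic part $\|p\|_N^2$ on a model space $W_N\subseteq\mathbb P_N$. Define
$$\lambda_{\max}(N)=\sup_{v\ne0}\frac{\|I_Nv\|_N^2}{\|v\|_{\mathcal H}^2},\qquad
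\lambda_{\min}(N)=\inf_{0\ne p\in W_N}\ \sup_{v:\,I_Nv=p}\frac{\|p\|_N^2}{\|v\|_{\mathcal H}^2},$$
where an empty supremum is zero. When $\|\cdot\|_N$ is a norm, these are the extreme eigenvalues of $\Sigma_N=I_NI_N^*$ on $W_N$. A gradient step of size $\eta$ multiplies the optimization error by $\mathrm{Id}-\eta\Sigma_N$.

The condition number is $\kappa(N)=\lambda_{\max}(N)/\lambda_{\min}(N)$, taken to be infinite if $\lambda_{\min}(N)=0$. It corresponds to $\kappa^2$ in [1]. Rescaling the network's output does not change it.

### 2.2 Two physics losses

**Collocation setting.** Here $W_N=\mathbb P_N$ and
$$\|p\|_N^2=\frac1{|X_N|}\sum_{x\in X_N}|Lp(x)|^2+B_N(p),\tag{1}$$
where $L$ is the differential operator and $B_N$ collects the initial and boundary penalties. This is the fixed nodal collocation scheme of [1].

**Dirichlet setting.** Here $W_N=V_N$, the polynomials in $\mathbb P_N$ that vanish on $\partial Q$. The hat reads the network at interior nodes and puts zero at boundary nodes. The loss for $Lu=g$ is $\frac12\|Lp-g\|_{L^2(Q)}^2$, so that $\|p\|_N=\|p\|_L:=\|Lp\|_{L^2(Q)}$.

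We assume that $L$ has second order and is *$H^2$-regular*:
$$\|v\|_L\asymp|v|_2:=\Big(\sum_{i=1}^n\|\partial_i^2v\|_{L^2(Q)}^2\Big)^{1/2}\qquad\text{for }v\in H^2\cap H_0^1(Q).\tag{2}$$
Sine series show that $|\cdot|_2$ is equivalent to the $H^2$ norm on this space and that $L=-\Delta$ satisfies (2).

## 3 No fixed network escapes the tradeoff

**Theorem 3.1 (Universal lower bound, informal).** *Consider the collocation setting with $n\ge2$. Suppose that $L$ is linear with bounded coefficients, that a face is noncharacteristic at its center, and that the boundary penalty is of the usual kind. Then every fixed network has $\kappa(N)\to\infty$ along dyadic $N$, and $\kappa(N)\ge cN^{(n-1)/2}$ infinitely often.*

This covers convection, wave and Poisson equations on rectangles with Chebyshev nodes in every variable. Theorem B.2 gives the exact hypotheses.

The cause is the shape of the grid cells. Next to the center of a face, a cell has thickness about $N^{-2}$ and width about $N^{-1}$. Place a bump of diameter $N^{-2}$ at its node. The degree-$N$ hat spreads this bump over the whole cell while keeping its steep normal derivatives, which multiplies its loss by $N^{n-1}$.

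The network could suppress such bumps. However, the bump is a polynomial of degree $N^2$, so suppressing it creates a small eigenvalue under the degree-$N^2$ hat. Quantitatively,
$$\underbrace{\lambda_{\max}(N)}_{\text{limits the step size}}\ \ge\ \underbrace{cN^{n-1}}_{\text{spreading}}\ \underbrace{\lambda_{\min}(N^2)}_{\text{slowest mode on the finer grid}}.$$
Iterating along $N,N^2,N^4,\dots$ gives the exponent $(n-1)/2$.

## 4 A multilevel model attains the optimal exponent

We now work in the Dirichlet setting.

### 4.1 Model parameterization

Fix a degree $M$. Among univariate polynomials of degree at most $M$ that vanish at $\pm1$, choose an $L^2$-orthonormal basis $(\varphi_k)$ whose second derivatives are also orthogonal. The separable features
$$\psi_{M,\mathbf k}(x)=\Big(\sum_i\|\varphi_{k_i}''\|_{L^2}^2\Big)^{-1/2}\prod_i\varphi_{k_i}(x_i)$$
form an orthonormal basis of $(V_M,|\cdot|_2)$. Let $K_M(x,y)=\sum_{\mathbf k}\psi_{M,\mathbf k}(x)\psi_{M,\mathbf k}(y)$, and set
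$$K^\star=\sum_{j\ge1}w_jK_{2^j},\qquad w_j=2^{-j\gamma_n}j^{-3}.\tag{3}$$
This is the tangent kernel of the linear model with features $\sqrt{w_j}\,\psi_{2^j,\mathbf k}$. It depends on neither $N$ nor $L$.

### 4.2 The optimal exponent

**Theorem 4.1 (Optimal conditioning, informal).** *In the Dirichlet setting, every fixed network has $\kappa(N)\ge cN^{\gamma_n}$ for infinitely many $N$. The fixed network $K^\star$ has $\kappa(N)=\widetilde O(N^{\gamma_n})$ for all $N$.*

The formal statement is Theorem B.6. The term $(n-1)/2$ comes from the faces, as in Section 3. The term $2n-8$ dominates from dimension six onward and comes from the corners. There, a polynomial of unit $H^2$ norm can have height $N^{n-4}$, which a bounded kernel can only produce at a large cost in $\mathcal H$.

### 4.3 The Green's kernel is suboptimal

The Green's kernel has RKHS $(H^2\cap H_0^1,\|\cdot\|_L)$, so without a hat it makes the Hessian the identity. Under a hat it gives too much weight to the bumps of Section 3.

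**Proposition 4.2 (informal).** *In the Dirichlet setting with $n\in\{2,3\}$, every kernel with RKHS $H^2\cap H_0^1$ has $\kappa(N)=\widetilde\Theta(N^{n-1})$. For $n=3$, this includes the tangent kernel of a ReLU network with a periodic input embedding and odd symmetrization.*

| Source of the node values | Exponent of $\kappa$, $n=2$ | Exponent of $\kappa$, $n=3$ |
|---|---|---|
| Explicit BWLer | at least $7$ | at least $7$ |
| Green's kernel (also ReLU for $n=3$) | $1$ | $2$ |
| Best fixed network, attained by $K^\star$ | $\mathbf{1/2}$ | $\mathbf 1$ |

*Table 1: Growth exponents in the Dirichlet setting (Theorem B.6 and Proposition B.7).*

## 5 Conditioning determines the cost of precision

A large condition number need not make smooth targets hard to learn. The slow modes might be absent from the target, or a larger hat might help. Neither possibility improves the exponent.

**Theorem 5.1 (Optimal step count, informal).** *Consider the Dirichlet setting with $n\ge2$. Run gradient descent from zero with a stable constant step and a dyadic degree $N\le\varepsilon^{-1/(4n+16)}$. To reach $L^2$ error $\varepsilon$ on a ball of analytic solutions, every fixed network needs at least $c(\log(1/\varepsilon))^{1+\gamma_n}$ steps for a sequence of $\varepsilon\to0$. The kernel $K^\star$ matches this for all small $\varepsilon$, up to a power of $\log\log(1/\varepsilon)$.*

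For $K^\star$, the error after $t$ steps splits as
$$\|u-p_t\|_{H^2}\le\underbrace{Ce^{-cN}}_{\text{expressivity}}+\underbrace{C\exp\!\big(-t/\widetilde O(N^{\gamma_n})\big)}_{\text{optimization}}.$$
Thus $D$ digits cost about $D^{3/2}$ steps in two dimensions and $D^2$ steps in three. The formal statement is Theorem B.8.

## 6 Conclusion

**Discussion.** In low dimensions, the network under a hat can remove most of the ill-conditioning of explicit BWLer. In two or more dimensions, a fixed network cannot remove all of it. The obstruction at the faces comes from point sampling on thin cells, and it changes which kernel is best. The optimal kernel (3) damps degree $M$ by roughly $M^{-\gamma_n}$ more than the operator alone would suggest.

**Limitations.** Our results concern linearized training. The step bound does not cover feature learning, momentum, Adam or second-order methods. Independence from $N$ is essential, since $K_N$ has bounded condition number under the degree-$N$ hat. The lower bounds use nested grids and give the stated growth only along a subsequence. We prove sharpness in the Dirichlet setting and do not claim it for the nodal loss (1).

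## Appendix A. Related work

### A.1 Conditioning of physics-informed training

The closest work besides [1] is De Ryck et al. [4]. They express conditioning through the tangent kernel and identify the Green's kernel as ideal. They also obtain bounded conditioning for rescaled Fourier features in one dimension. Our lower bounds show that no fixed kernel achieves this under multidimensional Chebyshev hats.

The competition between a network's frequency bias and a differential operator is also studied in [5, 6, 7]. In particular, [5] proves condition number lower bounds for one-dimensional shallow networks with powers of ReLU. Our bounds range over all continuous kernels, and their cause is the hat. Interpolating a network before applying the loss also appears, with finite elements, in [19].

### A.2 Preconditioning and interpolation

Our formulas for $\lambda_{\min}$ and $\lambda_{\max}$ are those of the fictitious space lemma [14]. The sum (3) has the form of an additive multilevel preconditioner [15]. Preconditioners built for one particular grid are classical [18] and fall outside Definition 2.1.

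Thin cells are known to cause difficulties for Lagrange interpolation [16] and for preconditioning on Gauss–Lobatto grids [17]. The univariate estimates of Lemma B.3 follow the methods of [12, 13], and we include their proof for completeness. To our knowledge, the comparison between degrees $N$ and $N^2$ and the resulting optimal exponents are new.

## Appendix B. Theory

Constants $c,C>0$ never depend on degrees, step counts or $\varepsilon$. We write $\|\cdot\|$ for the unweighted $L^2$ norm and $\|\cdot\|_w$ for the $L^2$ norm of the product Chebyshev probability measure.

### B.1 Standard inequalities and test polynomials

We use the following classical facts for $p\in\mathbb P_N$ [10, 11].

- **Markov:** $\|\partial_ip\|\le CN^2\|p\|$, and likewise in $\|\cdot\|_w$.
- **Nikolskii:** $\|p\|_\infty\le CN^{2n/r}\|p\|_{L^r(Q)}$ for $1\le r<\infty$.
- **Discrete orthogonality:** $|X_N|^{-1}\sum_{x\in X_N}p(x)^2\asymp\|p\|_w^2$.

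**Lemma B.1.** *Fix $d\ge1$. For large dyadic $N$ and $M$, there are univariate polynomials $q_N$ and $b_M$, of degrees at most $N$ and $M$, whose derivatives of order less than $d$ vanish at $\pm1$. They satisfy*
$$q_N(z_1)\ge c,\qquad |q_N^{(d)}(1)|\ge N^{2d},\qquad b_M(0)=1,$$
*and, for $0\le j\le d$,*
$$\|q_N^{(j)}\|^2\le CN^{4j-2},\qquad \|q_N^{(j)}\|_w^2\le CN^{4j-1},\qquad \|b_M^{(j)}\|^2+\|b_M^{(j)}\|_w^2\le CM^{2j-1}.$$

*Proof.* Put $k=\lfloor N/(2d+2)\rfloor$ and define
$$F(\cos\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2,\qquad q_N(x)=N^{2d}(1-x^2)^dF(x)^{d+1}.$$
The Fejér polynomial $F$ has degree $k-1$, with $F(1)=1$ and $F(z_1)\ge4/\pi^2$. This gives the degree bound and the pointwise claims for $q_N$.

Since $F(\cos\theta)\le C(1+N\theta)^{-2}$ on $[0,\pi]$, we also have $|q_N(\cos\theta)|\le C(1+N\theta)^{-2}$. Integration gives the norm bounds for $j=0$, and Markov's inequality gives the rest.

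Next put $\nu=M/2-1$, which is odd. With $T_\nu$ the Chebyshev polynomial, define
$$S(y)=\frac{T_\nu(y)}{y\,T_\nu'(0)},\qquad b_M(x)=(1-x^2)^dS(x/2).$$
Here $|T_\nu'(0)|=\nu$, and $|T_\nu^{(j)}|\le C_j\nu^j$ on $[-\frac12,\frac12]$. For $|y|\ge1/\nu$, apply Leibniz's rule. For $|y|\le1/\nu$, differentiate $S(y)=\int_0^1T_\nu'(sy)\,ds/T_\nu'(0)$. Together these give
$$|b_M^{(j)}(x)|\le \frac{CM^j}{1+M|x|}.$$
Integrating the square in either measure finishes the proof. ∎

The bump of Section 3 is
$$\mathsf b_N(x)=q_N(x_1)\prod_{i=2}^n b_{N^2}(x_i)\in\mathbb P_{N^2}.$$
Since $q_N$ is reproduced by interpolation and $0$ is a node,
$$I_N\mathsf b_N(x)=q_N(x_1)\prod_{i=2}^n(I_Nb_{N^2})(x_i),\qquad (I_Nb_{N^2})(0)=1.\tag{4}$$

### B.2 Formal statement and proof of Theorem 3.1

**Theorem B.2.** *Let $n\ge2$ and $d\ge1$. Let $L=\sum_{|\alpha|\le d}a_\alpha\partial^\alpha$ have bounded coefficients, with $a_{(d,0,\dots,0)}(e_1)\ne0$ at $e_1=(1,0,\dots,0)$. In (1), let $B_N$ be nonnegative quadratic forms such that:*

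1. *$B_N(p)=0$ whenever all derivatives of $p$ of order less than $d$ vanish on $\partial Q$;*
2. *for a fixed face and a fixed $\beta>0$, $B_N(p)$ is at least $\beta$ times the mean of $p^2$ over the nodes of that face.*

*Then every fixed network has $\kappa(N)\to\infty$ along dyadic $N$. Moreover, $\kappa(N)\ge cN^{(n-1)/2}$ for infinitely many dyadic $N$, where $c>0$ depends only on $n$ and $L$.*

*Proof.* **1. The hat amplifies the bump.** Let $N$ be large and $M\ge N^2$. Condition 1 gives $B_M(\mathsf b_N)=0$. Discrete orthogonality and Lemma B.1 give
$$\|\mathsf b_N\|_M^2\le C\sum_{|\alpha|\le d}\|\partial^\alpha\mathsf b_N\|_w^2\le CN^{4d-1-2(n-1)}.$$
By (4), every term of $L(I_N\mathsf b_N)(e_1)$ vanishes except the one containing $\partial_1^d$. This single node gives
$$\|I_N\mathsf b_N\|_N^2\ge cN^{4d-n}\ge cN^{n-1}\|\mathsf b_N\|_M^2.$$

**2. Comparing two grids.** Suppose $\kappa(M)<\infty$. There is $v\in\mathcal H$ with $I_Mv=\mathsf b_N$ and $\|v\|_{\mathcal H}^2\le\|\mathsf b_N\|_M^2/\lambda_{\min}(M)$. Since $X_N\subset X_M$, we have $I_Nv=I_N\mathsf b_N$. Hence $\lambda_{\max}(N)\ge cN^{n-1}\lambda_{\min}(M)$, or equivalently
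$$\kappa(M)\ge cN^{n-1}\frac{\lambda_{\max}(M)}{\lambda_{\max}(N)}.\tag{5}$$

**3. Iteration.** We may assume that $\kappa$ is finite at some degree. Then some $v\in\mathcal H$ interpolates the constant $1$ on that grid, so $v$ is not identically zero on the face in condition 2. The means of $v^2$ over the nodes of this face converge to a positive integral. Therefore $\liminf_N\lambda_{\max}(N)>0$.

Take any sequence of large dyadic degrees with $N_{j+1}\ge N_j^2$. The ratios $\lambda_{\max}(N_{j+1})/\lambda_{\max}(N_j)$ cannot eventually stay below $1/2$. By (5),
$$\kappa(N_{j+1})\ge\tfrac c2N_j^{n-1}\quad\text{for infinitely many }j.$$
Choosing $N_{j+1}=N_j^2$ gives the stated growth. If $\kappa$ were bounded on an infinite set of dyadic degrees, choosing all $N_j$ in that set would give a contradiction. ∎

### B.3 Stability of the hat

From here on we use the Dirichlet setting and take $d=2$ in Lemma B.1. In this subsection $N\ge4$ may be any integer. Put
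$$\ell=\log N,\qquad s_j=\sin\theta_j,\qquad h_j=s_j/N,\qquad D(v)^2=\sum_{j=1}^{N-1}h_jv(z_j)^2.$$

**Lemma B.3.** *For $v\in H^2\cap H_0^1(-1,1)$:*

- **(a)** $\|I_Nv\|^2\le C\ell^2D(v)^2$.
- **(b)** $\|(I_Nv)''\|^2\le C\ell^2\min\{\|v''\|^2,\ N^6\sum_jv(z_j)^2\}$.
- **(c)** $D(v)^2\le C(\|v\|^2+N^{-1}\|v\|\|v'\|)$ *and* $\sum_jv(z_j)^2\le C(N^2\|v\|^2+\|v\|\|v'\|)$.
- **(d)** $D(v)^2\le C(M/N)\|v\|^2$ *if $v$ is a polynomial of degree at most $M$ and $M\ge N$.*

*Proof.* **(a)** Given data $y_j$ at the interior nodes, let $p=I_Ny$. Let $r$ be the interpolant of degree at most $N-2$ on the interior nodes alone. We prove
$$\|p\|^2+\|r\|^2\le C\ell^2D(y)^2.\tag{6}$$

Split the nodes into $O(\ell)$ blocks of the form $\sigma\le s_j<2\sigma$, with $\sigma\ge1/N$. By Cauchy–Schwarz, it suffices to prove the bound $C\ell D^2$ for data supported on one block, where $D=D(y)$. A block has $O(N\sigma)$ nodes, so $N^{-1}\sum|y_j|\le CD$.

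Write $x=\cos\theta$, $s=\sin\theta$ and $U(x)=\sin(N\theta)/s$. The cardinal functions for $p$ and $r$ have absolute values
$$\frac{s^2|U(x)|}{N|x-z_j|}\qquad\text{and}\qquad\frac{s_j^2|U(x)|}{N|x-z_j|},$$
respectively. Also, $|x-z_j|\ge|s^2-s_j^2|/2$.

For $p$, discrete orthogonality gives $\int p^2s^{-1}dx\le CD^2/\sigma$. Thus $\int_{s\le4\sigma}p^2dx\le CD^2$. On $s>4\sigma$, the cardinal formula gives $|p|\le CD/s$, and $\int_{s>4\sigma}s^{-2}dx\le C\ell$.

For $r$, Gauss quadrature with weight $s$ gives
$$\int r^2s\,dx=\frac\pi N\sum s_j^2y_j^2\le C\sigma D^2.$$
Thus $\int_{s\ge\sigma/2}r^2dx\le CD^2$. On $s<\sigma/2$, the cardinal formula gives $|r|\le CD|U|$, and $\int U^2dx\le C\ell$. This proves (6).

**(b)** Write $I_Nv=(1-x^2)r$, so that
$$(I_Nv)''=((1-x^2)r')'-2xr'-2r.$$
The Legendre operator has norm at most $N^2$ in degree $N-2$. With Markov's inequality, this gives $\|(I_Nv)''\|\le CN^2\|r\|$. Since $r(z_j)=v(z_j)/s_j^2$, (6) yields
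$$\|(I_Nv)''\|^2\le C\ell^2N^3\sum_jv(z_j)^2s_j^{-3}.\tag{7}$$
The second bound in (b) follows from $s_j\ge2/N$.

For the first bound, expand $v''=\sum c_kP_k$ in orthonormal Legendre polynomials. For $k\ge2$, put
$$\Phi_k=\frac{(1-x^2)^2P_k''}{(k-1)k(k+1)(k+2)}.$$
Then $\Phi_k'=-(1-x^2)P_k'/(k(k+1))$ and $\Phi_k''=P_k$. Let $e=\sum_{k\ge N-1}c_k\Phi_k$. The function $v-e$ is a polynomial of degree at most $N$, vanishes at $\pm1$, and has $\|(v-e)''\|\le\|v''\|$. Weighted orthogonality of the derivatives of Legendre polynomials gives
$$N^4\int\frac{e^2}{s^4}dx+N^2\int\frac{e'^2}{s^2}dx\le C\|v''\|^2.\tag{8}$$

The cells $J_j=\{\cos\theta:|\theta-\theta_j|<\pi/(2N)\}$ are disjoint. They satisfy $|J_j|\asymp h_j$, and $s\asymp s_j$ on $J_j$. Insert
$$e(z_j)^2\le C\Big(h_j^{-1}\int_{J_j}e^2+h_j\int_{J_j}e'^2\Big)$$
into (7) for $e$, and use (8). This gives $\|(I_Ne)''\|\le C\ell\|v''\|$. Finally, $I_Nv=(v-e)+I_Ne$.

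**(c)** Sum the inequality $v(z_j)^2\le|J_j|^{-1}\int_{J_j}v^2+2\int_{J_j}|vv'|$, with and without the weights $h_j$. Then use $2N^{-2}\le h_j\le N^{-1}$.

**(d)** The trigonometric polynomial $G(\theta)=v(\cos\theta)^2\sin\theta$ is odd, is nonnegative on $[0,\pi]$, and has degree at most $2M+1$. Bernstein's $L^1$ inequality gives $\int_0^\pi|G'|\le(2M+1)\int_0^\pi G$. Therefore
$$ND(v)^2=\sum_jG(\theta_j)\le\frac N\pi\int_0^\pi G+\int_0^\pi|G'|\le CM\|v\|^2.\qquad∎$$

**Lemma B.4.** *For $M\ge2$ and $v\in V_M$,*
$$|I_Nv|_2^2\le C\ell^{2n}M^{\gamma_n}(\log M)\,|v|_2^2.$$
*For $n\in\{2,3\}$ and $v\in H^2\cap H_0^1(Q)$,*
$$|I_Nv|_2^2\le C\ell^{2n}N^{n-1}|v|_2^2.$$

*Proof.* If $M\le N$, then $I_Nv=v$, so assume $M>N$. Use the univariate basis $(\varphi_k)$ of Section 4.1. For the second claim, put $M=\infty$ and use the sine basis. In both cases $\|\varphi_k''\|\ge1$ by Poincaré's inequality.

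For $m\ge0$, put $\xi=2^m$ and $E_m=\operatorname{span}\{\varphi_k:\|\varphi_k''\|<4\xi^2\}$. Each $f\in E_m$ satisfies
$$\|f''\|\le4\xi^2\|f\|,\qquad \|f'\|^2\le\|f\|\|f''\|\le4\xi^2\|f\|^2.$$
Lemma B.3 therefore gives
$$\|I_Nf\|^2\le C\ell^2\max\Big\{1,\frac{\min(\xi,M)}N\Big\}\|f\|^2,\qquad
\|(I_Nf)''\|^2\le C\ell^2\xi^4\min\Big\{1,\frac{N^2}\xi\Big\}^3\|f\|^2.$$

Let $Z_m$ be spanned by the products $\prod_i\varphi_{k_i}(x_i)$ with $\xi^2\le\max_i\|\varphi_{k_i}''\|<4\xi^2$. These spaces form an orthogonal decomposition for $|\cdot|_2$. Moreover, $Z_m\subset E_m^{\otimes n}$, and $|v|_2^2\ge\xi^4\|v\|^2$ on $Z_m$.

Operator norms multiply under Hilbert tensor products. For $v\in Z_m$, we obtain $|I_Nv|_2^2\le C\ell^{2n}R(\xi)|v|_2^2$, where
$$R(\xi)=\max\Big\{1,\frac{\min(\xi,M)}N\Big\}^{n-1}\min\Big\{1,\frac{N^2}\xi\Big\}^3.$$
By Cauchy–Schwarz, the squared norm of $I_N$ on the whole space is at most $C\ell^{2n}\sum_mR(2^m)$, summed over the nonzero $Z_m$.

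For finite $M$, Markov's inequality leaves $O(\log M)$ such levels. It remains to check that $R(\xi)\le M^{\gamma_n}$. Put $\zeta=\min(\xi,M)$.

- If $\zeta\le N^2$, then $\max\{1,\zeta/N\}\le\zeta^{1/2}$, so $R\le M^{(n-1)/2}$.
- If $\zeta>N^2$ and $n\le7$, then $R\le\zeta^{(n-1)/2}(\zeta/N^2)^{(n-7)/2}\le M^{(n-1)/2}$.
- If $n>7$, then $R\le M^{n-1}\le M^{2n-8}$.

For $M=\infty$ and $n\in\{2,3\}$, the expansion converges in $H^2$ and hence uniformly, so $I_N$ applies termwise. The function $R$ equals $1$ up to $\xi=N$, grows geometrically in $m$ to $N^{n-1}$ at $\xi=N^2$, and then equals $N^{n-1}(\xi/N^2)^{n-4}$. Its dyadic sum is $O(N^{n-1})$. ∎

### B.4 Formal statement and proof of Theorem 4.1

We may assume $\mathcal H\ne\{0\}$, since otherwise the lower bounds are immediate. Fix a nonzero $v\in\mathcal H$. Apply Lemma B.3(d) with $M=N$ in each variable. It bounds $\|I_Nv\|^2$ below by a constant times a Riemann sum for $\int_Qv^2$. Hence
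$$\liminf_{N\to\infty}\lambda_{\max}(N)>0.\tag{9}$$

Next, Nikolskii's inequality and $|q_N''(1)|\ge N^4$ give $\|q_N''\|^2\ge cN^6$. Lemma B.3(d) and (4) give $\|I_Nb_{N^2}\|^2\ge c/N$. Together with Lemma B.1, these imply
$$\|\mathsf b_N\|_L^2\le CN^{8-2n},\qquad\|I_N\mathsf b_N\|_L^2\ge cN^{7-n}\ge cN^{n-1}\|\mathsf b_N\|_L^2.\tag{10}$$

The next lemma supplies both remaining lower bounds.

**Lemma B.5.** *Let $n\ge2$. There are no dyadic degrees $N_M\ge M$ and numbers $\delta_M\to0$, indexed by all large dyadic $M$, with the following property. For every $p\in V_M$ with $\|p\|_L=1$, some $v\in\mathcal H$ satisfies*
$$\|v\|_{\mathcal H}^2\le\frac{\delta_MM^{\gamma_n}}{\lambda_{\max}(N_M)},\qquad |v-p|\le e^{-M}\ \text{ at the interior nodes of }X_M.$$

*Proof.* Suppose that they exist.

**Case 1: $\gamma_n=2n-8$.** Let $p$ be $\prod_iq_M(x_i)$, normalized in $\|\cdot\|_L$. Before normalization, its squared norm is at most $CM^{8-2n}$. At the interior node $x$ of $X_M$ nearest to $(1,\dots,1)$, we therefore have $p(x)^2\ge cM^{2n-8}$. But (9) gives
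$$v(x)^2\le C\|v\|_{\mathcal H}^2=o(M^{2n-8}).$$
This contradicts $|v(x)-p(x)|\le e^{-M}$.

**Case 2: $\gamma_n=(n-1)/2$.** Given $M$, put $N=N_M$ and $M'=N^2$. Apply the property at $M'$ to $p=\mathsf b_N/\|\mathsf b_N\|_L$. Since $X_N\subset X_{M'}$, discrete orthogonality and Markov's inequality give
$$\|I_N(v-p)\|_L\le CN^4e^{-N^2}.$$
By (10), $\|I_Nv\|_L^2\ge cN^{n-1}=c(M')^{\gamma_n}$. For all large $M$, it follows that
$$\lambda_{\max}(N_M)\ge\frac c{\delta_{M'}}\lambda_{\max}(N_{M'})\ge2\lambda_{\max}(N_{M'}).$$
Iterating $M\mapsto M'$ sends $\lambda_{\max}$ to zero along a sequence of increasing degrees. This contradicts (9). ∎

**Theorem B.6.** *In the Dirichlet setting with $n\ge1$, every fixed network satisfies*
$$\limsup_{N\to\infty,\ N\text{ dyadic}}\frac{\kappa(N)}{N^{\gamma_n}}>0.$$
*The kernel $K^\star$ is a fixed network, and it satisfies $\kappa(N)\le CN^{\gamma_n}(\log N)^{2n+3}$ for every integer $N\ge4$.*

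*Proof.* **1. Lower bound.** For $n=1$, use $\kappa\ge1$. For $n\ge2$, suppose that $\kappa(M)=o(M^{\gamma_n})$. Every $p\in V_M$ with $\|p\|_L=1$ has an exact interpolant $v\in\mathcal H$ with $\|v\|_{\mathcal H}^2\le\kappa(M)/\lambda_{\max}(M)$. This contradicts Lemma B.5 with $N_M=M$.

**2. Continuity of $K^\star$.** We claim that
$$K_M(x,x)=\sup_{0\ne p\in V_M}\frac{p(x)^2}{|p|_2^2}\le CM^{\gamma_n}.$$
For $n\le3$, this follows from $H^2\subset L^\infty$. For $n\ge4$, combine Nikolskii's inequality with $H^2\subset L^r$ to get the bound $CM^{4n/r}$. Take $r=16$ when $n=4$, and $r=2n/(n-4)$ when $n\ge5$. The claim follows, so (3) converges uniformly.

**3. Smallest eigenvalue.** Choose $j$ with $N\le2^j<2N$. Every $p\in V_N$ lies in $V_{2^j}$, so $\|p\|_{\mathcal H}^2\le|p|_2^2/w_j$. Since $I_Np=p$,
$$\lambda_{\min}(N)\ge cw_j\ge cN^{-\gamma_n}\ell^{-3}.$$

**4. Largest eigenvalue.** Each $v\in\mathcal H$ can be written as $\sum_j\sqrt{w_j}\,v_j$, with $v_j\in V_{2^j}$ and $\sum_j|v_j|_2^2=\|v\|_{\mathcal H}^2$. Cauchy–Schwarz and Lemma B.4 give
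$$\lambda_{\max}(N)\le C\ell^{2n}\sum_jw_j\,j\,2^{j\gamma_n}\le C\ell^{2n}.\qquad∎$$

Steps 3 and 4 also apply when (3) is truncated at level $J$. This gives a model with finitely many features and the same bound for all $4\le N\le2^J$.

### B.5 Formal statement and proof of Proposition 4.2

**Proposition B.7.** *Consider the Dirichlet setting with $n\in\{2,3\}$ and large dyadic $N$. If $\mathcal H=H^2\cap H_0^1(Q)$ with an equivalent norm, then*
$$cN^{n-1}\le\kappa(N)\le CN^{n-1}(\log N)^{2n}.$$
*Explicit BWLer, parameterized by its interior node values, has Hessian condition number at least $cN^7$.*

*Proof.* Each $p\in V_N$ is its own interpolant in $\mathcal H$, so $\lambda_{\min}\ge c$. Let $p_0=\prod_i(1-x_i^2)$. Any interpolant $v$ of $p_0$ has $v(0)=1$ and hence $\|v\|_{\mathcal H}\ge c$. Thus $\lambda_{\min}\le C$. Inequality (10) and Lemma B.4 give the two bounds on $\lambda_{\max}$.

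For the explicit model, the Rayleigh quotient is $\|p\|_L^2/\sum_{x\in X_N}p(x)^2$. At $p_0$ it is $O(N^{-n})$. At $q_N(x_1)\prod_{i\ge2}(1-x_i^2)$, the numerator is at least $cN^6$ and the denominator is $O(N^{n-1})$. The ratio of these two quotients is at least $cN^7$. ∎

**The ReLU example.** Let $n=3$. Embed the torus in the unit sphere of $\mathbb R^6$ by $Z(\phi)=3^{-1/2}(\cos\phi_i,\sin\phi_i)_{i\le3}$. Let $f$ be a fully connected ReLU network with trainable, zero-initialized biases, as in [8, 9]. Define
$$\tilde f(x)=\sum_{\tau\in\{\pm1\}^3}\tau_1\tau_2\tau_3\,f\big(Z(\tau_1\phi_1,\tau_2\phi_2,\tau_3\phi_3)\big),\qquad\phi_i=\tfrac\pi2(x_i+1).$$

By [8, 9], the infinite-width tangent kernel of $f$ has the same RKHS on the sphere as the Laplace kernel, at any depth. The Laplace RKHS on $\mathbb R^6$ is $H^{7/2}$. By the trace theorem, its restriction to the embedded torus, which has codimension three, is $H^2$. Taking the odd part in every angle leaves exactly the sine series of $H^2\cap H_0^1(Q)$. Proposition B.7 therefore applies to the tangent kernel of $\tilde f$.

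### B.6 Formal statement and proof of Theorem 5.1

Fix $\rho>1$, and let $\mathcal E_\rho$ be the open Bernstein ellipse with parameter $\rho$. Let $\mathcal U$ consist of the functions that are holomorphic and bounded by $1$ on $\mathcal E_\rho^n$, real on $Q$, and zero on $\partial Q$.

For $u\in\mathcal U$, run gradient descent in $\mathcal H$ on $\frac12\|I_Nv-u\|_L^2$ from $v_0=0$, and write $p_t=I_Nv_t$. Let $T_K(\varepsilon)$ be the least $t$ for which some dyadic $N\le\varepsilon^{-1/(4n+16)}$ and some constant step $0<\eta\le2/\lambda_{\max}(N)$ give
$$\sup_{u\in\mathcal U}\|u-p_t\|\le\varepsilon.$$
Put $T_K(\varepsilon)=\infty$ if there is no such $t$.

**Theorem B.8.** *In the Dirichlet setting with $n\ge2$, every fixed network satisfies*
$$\limsup_{\varepsilon\to0}\frac{T_K(\varepsilon)}{(\log(1/\varepsilon))^{1+\gamma_n}}>0.$$
*For all small $\varepsilon$,*
$$T_{K^\star}(\varepsilon)\le C(\log(1/\varepsilon))^{1+\gamma_n}(\log\log(1/\varepsilon))^{2n+3}.$$

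*Proof.* Let $p_*$ be the projection of $u$ onto $V_N$ in $\|\cdot\|_L$, and let $E=\mathrm{Id}-\eta\Sigma_N$. Then $p_*-p_t=E^tp_*$, and $E$ is a self-adjoint contraction for $\|\cdot\|_L$.

**1. Upper bound.** The Chebyshev coefficient of $u\in\mathcal U$ with index $\mathbf k$ has size at most $2^n\rho^{-|\mathbf k|_1}$. Hence $\|u\|_L\le C$ and $\|u-I_Nu\|_L\le C\rho^{-N/2}$. With $\eta=1/\lambda_{\max}(N)$,
$$\|u-p_t\|_L\le C\rho^{-N/2}+Ce^{-t/\kappa(N)}.$$
Choose a dyadic $N\asymp\log(1/\varepsilon)$ with a sufficiently large constant, and apply Theorem B.6.

**2. Reduction to polynomial targets.** For the lower bound, suppose that $T_K(\varepsilon)=o((\log(1/\varepsilon))^{1+\gamma_n})$. For large dyadic $M$, put $\varepsilon=e^{-AM}$, with $A\ge8$ fixed below. Let $N=N_M$ and $\eta$ attain $t=T_K(\varepsilon)$.

Let $p\in V_M$ have $\|p\|_L=1$. Nikolskii's inequality and Bernstein's growth bound give $|p|\le CM^n\rho^{nM}$ on $\mathcal E_\rho^n$. Fix $A$ so large that this is at most $\varepsilon^{-1/4}$. Then $\varepsilon^{1/4}p\in\mathcal U$. By linearity, training on the target $p$ leaves $L^2$ error at most $\varepsilon^{3/4}$.

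Markov's inequality gives $\|p\|\ge cM^{-4}>\varepsilon^{3/4}$. Thus no nonzero element of $V_M$ is $L^2$-orthogonal to $V_N$, which forces $N\ge M$. The training error is therefore $E^tp\in V_N$, and
$$\|E^tp\|_L\le CN^4\varepsilon^{3/4}.$$
The same bound holds with $t$ replaced by $t'=\max(t,2M)$, since $E$ is a contraction.

**3. Fast training gives an interpolant of small norm.** Let $e$ be the component of $p$ in the eigenspaces of $\Sigma_N$ with $\eta\lambda\le M/t'$. Since $M/t'\le1/2$, these eigenvalues satisfy $(1-\eta\lambda)^{t'}\ge e^{-2M}$. Nikolskii's inequality and $N^{n+4}\le\varepsilon^{-1/4}$ give, for large $M$,
$$\|e\|_\infty\le CN^n\|e\|_L\le Ce^{2M}N^{n+4}\varepsilon^{3/4}\le Ce^{2M}\varepsilon^{1/2}\le e^{-M}.$$

Set $v=I_N^*\Sigma_N^{-1}(p-e)$, with the inverse taken on the remaining eigenspaces. Then $I_Nv=p-e$, so $|v-p|\le e^{-M}$ at the interior nodes of $X_M\subset X_N$. Moreover,
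$$\|v\|_{\mathcal H}^2=\langle p-e,\Sigma_N^{-1}(p-e)\rangle_L\le\frac{\eta t'}M\le\frac{2t'/M}{\lambda_{\max}(N_M)}.$$
Since $\gamma_n>0$, our assumption gives $t'/M=o(M^{\gamma_n})$. This contradicts Lemma B.5. ∎
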